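# How Far Can PAV Be Improved? Welfare vs. Representation under a Cap on Project Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB), a voting rule must balance social welfare against the number of voters who are represented. Fairstein, Meir, Vilenchik and Gal showed that project costs make this harder. With budget $L$ and minimum cost $1$, the utilitarian guarantee of Proportional Approval Voting (PAV) falls from $\Theta(1/\sqrt L)$ to $\Theta(\log L/L)$. We ask whether the loss can be avoided by capping costs at $c$, or by replacing the PAV score with one that takes costs into account.

We consider all rules that maximize total satisfaction over the feasible bundles. A voter's satisfaction may be any function of the project list, her ballot and her approved funded projects, provided that a voter who approves one project prefers it to be funded. Every such rule with a constant representation guarantee has utilitarian guarantee $O(\log L/L)$, even if no project costs more than one percent of the budget. For $c=o(L)$ and each fixed representation guarantee below $1-1/e$, we find the best utilitarian guarantee in this class in closed form, up to a factor $1+o(1)$. PAV lies asymptotically on this frontier. Its utilitarian guarantee starts to deteriorate at $c\approx\sqrt L$, while its representation guarantee stays $1/2+o(1)$ for all $c=o(L)$.

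## 1 Introduction

In participatory budgeting (PB), citizens vote on projects of different costs, and a rule selects a bundle that fits the budget. Two standard measures of a bundle are its *social welfare*, the total number of approvals of its projects, and its *representation*, the number of voters who approve at least one of them. The worst-case fractions of the two optima that a rule attains are its *utilitarian guarantee* and its *representation guarantee*.

When all projects cost $1$ and the budget is $L$, Proportional Approval Voting (PAV) has guarantees $\Theta(1/\sqrt L)$ and about $1/2$ [9]. Fairstein et al. [6] showed that with costs between $1$ and $L$ these become $\Theta(\log L/L)$ and $\Theta(1/\log L)$. They still found PAV to be the best compromise among the rules they compared, and they attributed its decline to the fact that its score disregards costs.

This suggests two remedies. Their hard instances for PAV contain a project that costs the entire budget, so an organizer could cap the cost of a project. The organizer could also use a score that depends on costs. We determine how much these remedies can achieve.

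**Running example.** A city has a budget of 10,000, and no project may cost more than a fifth of it. One district has 100 citizens, who approve 10,000 projects of cost 1. Each of five other districts has 820 citizens, who approve a single project of their own, of cost 2,000.

Dropping a large project loses 820 in PAV score, and spending its cost in the first district gains only $100(1+\frac12+\dots+\frac1{2000})<818$. So PAV funds the five large projects and obtains 0.41% of the optimal welfare. Dropping one of them would give over 20% of the optimal welfare and over 82% of the optimal representation. It is easy to adjust the score so that it handles this example. We show that the underlying difficulty survives every such adjustment.

### 1.1 Our Contribution

Let all costs lie in $[1,c]$. We study *satisfaction rules*, which maximize a sum of voter satisfactions over all feasible bundles (Definition 1). Satisfaction may depend on the costs, on the names of the projects and on the voter's whole ballot. It need not be monotone, concave or symmetric. It may not depend on other ballots, or on which unapproved projects are funded.

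Our results are governed by the function

$$\Phi_\theta(L,c)=\min_{y>0}\left\{\frac yL+\frac\theta c\ln\Big(1+\frac cy\Big)\right\}.$$

- **An impossibility result.** Fix $\theta>0$ and let $c=o(L)$. A satisfaction rule with representation guarantee $1/(1+\theta)$ has utilitarian guarantee at most $(1+o(1))\Phi_\theta(L,c)$. Up to a constant factor, the bound holds for all $c\le L$. It is $O(\log L/L)$ whenever $c$ is a fixed fraction of $L$.
- **Matching rules.** For $c=o(L)$ and $\theta>1/(e-1)$, Thiele rules attain the bound, including its leading constant. These rules use costs only to test feasibility.
- **The guarantees of PAV.** We determine both guarantees up to constant factors for every $c$. We find both leading constants for $c=o(L)$, and the utilitarian one when $c$ is a fixed fraction of $L$.

Table 1 summarizes these results. Section 4.4 gives simple rules outside the class that avoid the impossibility.

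## 2 Related Work

Lackner and Skowron [9] introduced the two guarantees for multi-winner voting, which is the case $c=1$. They showed that the utilitarian guarantee of PAV lies between $1/(2+\sqrt L)$ and $2/\lfloor\sqrt L\rfloor-1/L$, and that its representation guarantee lies between $1/2$ and $1/2+1/(4L-2)$. Baychkov [1] recently raised the first lower bound to $2/\sqrt L-2/L$. Fairstein et al. [6] treated $c=L$. For intermediate caps, these results leave the utilitarian guarantee of PAV between $\Omega(\log L/L)$ and $O(1/\sqrt L)$.

Another line of work studies the price of proportionality, for committees [4, 5] and for PB [2, 6]. Baychkov, Brill and Peters [2] use the same cost parameters as we do, to bound the welfare of the Method of Equal Shares and of proportional rules in general. Our impossibility assumes no proportionality axiom. Indeed, PAV itself fails extended justified representation in PB [10].

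Rules that maximize total satisfaction go back to Talmon and Faliszewski [12], and general satisfaction functions were studied by Brill et al. [3]. We know of no earlier bound on the welfare–representation trade-off of this whole class under a cost cap.

Our positive results extend the exchange arguments of [9] to unequal costs. The weights in Section 3.2 are a rescaled and truncated form of the weights that Gairing [8] designed for covering games; see also Filmus and Ward [7].

## 3 Preliminaries

A PB instance consists of a set $P$ of projects with costs, a budget $L$, and a ballot $A(i)\subseteq P$ for each voter $i$. A bundle $B\subseteq P$ is *feasible* if $cost(B)\le L$. Its social welfare and representation are

$$SW(B)=\sum_i|A(i)\cap B|,\qquad RP(B)=\sum_i\min\{1,|A(i)\cap B|\}.$$

A voting rule returns a nonempty set of feasible bundles, called *winners*. In our constructions, ballots carry positive rational weights. These are realized by replicating voters, which changes none of the ratios we compute. We write $H(u)=\sum_{j=1}^u1/j$.

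### 3.1 Satisfaction Rules

**Definition 1.** A rule is a *satisfaction rule* if, for every $(P,cost,L)$, there are real numbers $s(X,S)$, indexed by $S\subseteq X\subseteq P$, such that:

1. $s(\{p\},\{p\})>s(\{p\},\emptyset)$ for every project $p$;
2. in every profile, every winner maximizes $\sum_i s(A(i),A(i)\cap B)$ over the feasible bundles $B$.

Ties may be broken in any way. Some condition like the first is therefore necessary, since every rule maximizes a constant function.

A *Thiele rule* has weights $1=w_1\ge w_2\ge\dots\ge0$ and maximizes

$$SC(B)=\sum_if(|A(i)\cap B|),\qquad f(u)=w_1+\dots+w_u.$$

Approval Voting (AV) has $w_u=1$, Chamberlin–Courant (CC) has $w_2=0$, and PAV has $w_u=1/u$. All Thiele rules are satisfaction rules. So are the rules given by $s(X,S)=cost(S)$, by $\ln(1+cost(S))$ and by $cost(S)/cost(X)$.

### 3.2 Balanced Rules

**Definition 2.** A Thiele rule is *$\theta$-balanced* if, for all $u\ge1$,

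$$w_u\ge\min\{1,\theta/u\}\qquad\text{and}\qquad uw_u-w_{u+1}\le\theta .$$

Since the weights are non-increasing and at most $1$, such a rule satisfies

$$w_u\ge\frac{\theta}{u+\theta},\qquad (u-1)w_u\le\theta,\qquad uw_u\le1+\theta. \tag{1}$$

PAV is $1$-balanced. A $\theta$-balanced rule exists for every $\theta\ge1/(e-1)$. To see this, let

$$g_u=\int_0^1e^x(1-x)^{u-1}\,dx,\qquad w_u=\min\{1,\theta g_u\}.$$

The sequence $g_u$ decreases, $g_1=e-1$, and $g_u\ge1/u$. Integration by parts gives $ug_u-g_{u+1}=1$, and hence $ug_{u+1}=1+g_{u+2}-g_{u+1}\le1$. If $w_{u+1}<1$, then $uw_u-w_{u+1}\le\theta(ug_u-g_{u+1})=\theta$. If $w_{u+1}=1$, then $u\le\theta ug_{u+1}\le\theta$, and the inequality holds again.

### 3.3 Worst-Case Guarantees

Throughout, $1\le c\le L$ are integers, and costs are real numbers in $[1,c]$. The *utilitarian guarantee* $K^R_{SW}(L,c)$ of a rule $R$ is the infimum of $SW(B)/SW(B^*)$, where $B$ is a winner and $B^*$ is a feasible bundle of maximum welfare. The infimum ranges over all such instances with a positive optimum, with any number of voters and projects. The *representation guarantee* $K^R_{RP}(L,c)$ is defined in the same way from $RP$. Both are non-increasing in $c$. The best trade-off in the class is

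$$K^*(L,c,\beta)=\sup\{K^R_{SW}(L,c): R\text{ is a satisfaction rule with }K^R_{RP}(L,c)\ge\beta\}.$$

We omit the arguments $(L,c)$ when they are clear.

The minimum that defines $\Phi_\theta$ is attained at the positive root $y_\theta$ of $y(y+c)=\theta L$. Substituting it gives

$$\Phi_\theta=\sqrt{\frac\theta L}\left(\sqrt{1+z^2}-z+\frac{\operatorname{arsinh}z}{z}\right),\qquad z=\frac{c}{2\sqrt{\theta L}}.$$

The definition and the inequalities $\frac c{y+c}\le\ln(1+\frac cy)\le\frac cy$ give

$$2\sqrt{\theta/L}-c/L\le\Phi_\theta\le2\sqrt{\theta/L},\qquad \Phi_\theta\le\Phi_{\kappa\theta}\le\kappa\Phi_\theta\quad(\kappa\ge1). \tag{2}$$

Finally, $\Phi_\theta$ is decreasing in $c$, so $L\Phi_\theta\ge\min_y\{y+\theta\ln(1+L/y)\}$. Hence, for fixed $\theta$,

$$L\Phi_\theta\to\infty\quad\text{as }L\to\infty,\text{ uniformly in }c. \tag{3}$$

## 4 Worst-Case Guarantees under a Cost Cap

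| Cap | PAV, utilitarian | PAV, representation | $K^*(L,c,\beta)$ |
|---|---|---|---|
| $c\ll\sqrt L$ | $2/\sqrt L$ | $1/2$ | $2\sqrt{\theta/L}$ |
| $c=\Theta(\sqrt L)$ | $\Phi_1$ | $1/2$ | $\Phi_\theta$ |
| $\sqrt L\ll c\ll L$ | $\ln(c^2/L)/c$ | $1/2$ | $\theta\ln(c^2/L)/c$ |
| $c=\lceil\gamma L\rceil$ | $\lceil1/\gamma\rceil\ln L/L$ | $\Theta(1)$ | $O(\log L/L)$ |

*Table 1. Guarantees as $L\to\infty$, for fixed $\gamma\in(0,1)$ and fixed $\beta=1/(1+\theta)<1-1/e$. Entries without $O$ or $\Theta$ are exact up to a factor $1+o(1)$. For PAV, the cases $c=1$ [1, 9] and $c=L$ [6] were known.*

**Theorem 1 (satisfaction rules).**

(a) Fix $\beta\in(0,1)$ and let $\theta=1/\beta-1$. As $c/L\to0$, we have $K^*(L,c,\beta)\le(1+o(1))\Phi_\theta$. If $\beta<1-1/e$, then $K^*(L,c,\beta)=(1+o(1))\Phi_\theta$.

(b) For all $c\le L$ and $1/L\le\beta\le1$, we have $K^*(L,c,\beta)=O(\Phi_{1/\beta})$. If also $c\le L/2$ and $\beta\le1/18$, then $K^*(L,c,\beta)=\Theta(\Phi_{1/\beta})$. The implied constants are absolute.

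**Theorem 2 (PAV).**

(a) As $c/L\to0$, we have $K^{PAV}_{SW}=(1+o(1))\Phi_1$ and $K^{PAV}_{RP}=\frac12+o(1)$.

(b) Fix $\gamma\in(0,1]$ and let $c=\lceil\gamma L\rceil$. As $L\to\infty$, we have $K^{PAV}_{SW}=(\lceil1/\gamma\rceil+o(1))\frac{\ln L}{L}$.

(c) For all $c\le L$, we have $K^{PAV}_{SW}=\Theta(\Phi_1)$ and $K^{PAV}_{RP}=\Theta\big(1/(1+\ln\frac{L}{L-c+1})\big)$.

We prove the impossibility first, then the guarantees of balanced rules, and then combine them to obtain Theorem 1. The remaining proofs are in Appendix A.

### 4.1 An Upper Bound for All Satisfaction Rules

**Proposition 1.** Let $\theta>0$, and let $y$ be an integer with $1\le y\le L$ and $y(y+c)\ge\theta L$. Every satisfaction rule $R$ satisfies at least one of the following:

$$K^R_{RP}\le\left(\max\Big\{\theta\Big(1-\frac yL\Big),\ 1+\theta\Big(1-\frac{y+c}L-\frac1y\Big),\ 1\Big\}\right)^{-1}, \tag{4}$$

$$K^R_{SW}\le\Big(1+\frac cL\Big)\left(\frac yL+\frac\theta c\ln\Big(1+\frac cy\Big)\right). \tag{5}$$

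The idea is to ask how many cheap projects a voter would buy at a given price in units of satisfaction. If she buys many, a small population of such voters can take the whole budget, and representation is low. If she buys few at every price in a suitable range, then her gain from $c$ further projects is only logarithmic. Large projects with little support then keep her out, and welfare is low.

We use Ramsey's theorem [11] in place of any symmetry assumption: for all $r,k,n$, every colouring of the $r$-subsets of a sufficiently large finite set with $k$ colours has an $n$-subset whose $r$-subsets all have the same colour.

*Proof.* **The projects.** Take a sufficiently large, linearly ordered set $U$ of projects of cost $1$. For each $t\in\{0,\dots,y-1\}$, let

$$q_t=\Big\lceil\frac{L-t}{c}\Big\rceil,\qquad c_t=\frac{L-t}{q_t}\in[1,c],$$

and add a separate class of $2q_t$ projects of cost $c_t$. This fixes the project list, and hence the function $s$.

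Put $\lambda_p=s(\{p\},\{p\})-s(\{p\},\emptyset)>0$. Split class $t$ into the set $Q_t^-$ of the $q_t$ projects with smallest $\lambda_p$ and the set $Q_t^+$ of the others. Each half costs $L-t$. Let $t^*$ minimize $\max_{p\in Q_t^-}\lambda_p$, and rescale $s$ so that this minimum is $1$. Then

$$\lambda_p\le1\ \text{ on }Q^-_{t^*},\qquad\lambda_p\ge1\ \text{ on every }Q_t^+.$$

**Demands.** For each $L$-subset $X\subseteq U$ and each $a\in\{y,\dots,y+c\}$, fix a set $D_a(X)$ that maximizes

$$s(X,S)-\frac\theta a|S|\qquad\text{over }S\subseteq X.$$

Colour $X$ by recording, for each $a$, the positions that $D_a(X)$ occupies in the ordered set $X$. There are at most $2^{L(c+1)}$ colours, whatever $s$ is. So $U$ can be chosen in advance to guarantee a subset $U'$ of size $(L+1)L^2+L$ whose $L$-subsets all have the same colour. In particular, $d_a=|D_a(X)|$ is the same for all $L$-subsets $X\subseteq U'$.

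**Case 1: $d_a\ge a$ for some $a$.** Write $d=d_a$, so that $y\le d\le L$. Choose an $L$-subset $T\subseteq U'$ with $L^2$ elements of $U'$ before its first element, after its last, and between any two consecutive ones. Arrange $T$ in a cycle, and let $J_1,\dots,J_L$ be the cyclic intervals of length $d$, one for each starting point.

Extend each $J_j$ to an $L$-set $X_j$ by adding elements of $U'\setminus T$, so that $J_j$ occupies exactly the positions recorded for $a$. Each extension uses fewer than $L$ elements from each gap, so we can avoid using any added element twice. Now

$$D_a(X_j)=J_j=X_j\cap T,$$

and every project of $U$ belongs to at most $d$ of the sets $X_j$.

Give each ballot $X_j$ weight $1/L$. Fix a rational $\theta'\in(0,\theta)$, and give each ballot $\{p\}$ with $p\in Q^-_{t^*}$ weight $\theta'c_{t^*}/L$.

Suppose a feasible bundle $B$ spends $b$ on $Q^-_{t^*}$. Then $|B\cap U|\le L-b$. By the choice of $D_a$,

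$$\frac1L\sum_j\big[s(X_j,X_j\cap B)-s(X_j,J_j)\big]\le\frac{\theta}{aL}\sum_j\big(|X_j\cap B|-d\big)\le-\frac{\theta db}{aL}\le-\frac{\theta b}L.$$

Relative to the feasible bundle $T$, the singleton ballots gain at most $\theta'b/L$. So every winner has $b=0$, and represents weight at most $1$.

We compare this with two feasible bundles.

- The bundle $Q^-_{t^*}$ represents weight at least $\theta'(1-y/L)$.
- Take $\lceil L/d\rceil\le L/y+1$ projects of $T$ that meet every $J_j$, and add projects of $Q^-_{t^*}$ while they fit. The amount spent on $Q^-_{t^*}$ is either $L-t^*$ or more than $L-L/y-1-c$. This bundle represents weight at least $1+\theta'\big(1-\frac{y+c}L-\frac1y\big)$.

Letting $\theta'\to\theta$ gives (4).

**Case 2: $d_a\le a-1$ for every $a$.** Fix an $L$-subset $X\subseteq U'$, and put

$$t=d_y\le y-1,\qquad\ell=\ln(1+c/y),\qquad F(a)=\max_{S\subseteq X}\Big\{s(X,S)-\frac\theta a|S|\Big\}.$$

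For $y<a\le y+c$, using $D_a(X)$ as a candidate in $F(a-1)$ gives

$$F(a)-F(a-1)\le\theta d_a\Big(\frac1{a-1}-\frac1a\Big)\le\frac\theta a.$$

Hence $F(y+c)-F(y)\le\theta\ell$. Let $j\ge1$, and let $S\subseteq X$ have at most $t+jc$ elements. Then

$$\begin{aligned}
s(X,S)-s(X,D_y(X))&\le F(y+c)+\theta\,\frac{t+jc}{y+c}-F(y)-\theta\,\frac ty\\
&\le\theta\ell+\frac{\theta c(y-t)}{y(y+c)}+(j-1)\frac{\theta c}{y+c}\\
&\le j\sigma,\qquad\text{where }\sigma=\theta\ell+\frac{c(y-t)}L.
\end{aligned}\tag{6}$$

The last step uses $y(y+c)\ge\theta L$ and $c/(y+c)\le\ell$.

Give the ballot $X$ weight $1$, and give each ballot $\{p\}$ with $p\in Q_t^+$ a rational weight $\sigma'>\sigma$. The bundle $Q_t^+\cup D_y(X)$ costs exactly $L$. A feasible bundle that omits $j\ge1$ projects of $Q_t^+$ contains at most $t+jc$ projects of $X$. Relative to $Q_t^+\cup D_y(X)$, it loses at least $j\sigma'$ and, by (6), gains at most $j\sigma$.

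So every winner contains $Q_t^+$ and at most $t$ projects of $X$. Its welfare is at most $t+q_t\sigma'$, whereas the bundle $X$ has welfare $L$. Since $q_t\le(1+c/L)L/c$,

$$t+q_t\sigma\le t+\Big(1+\frac cL\Big)\Big(\frac{\theta L\ell}c+y-t\Big)\le\Big(1+\frac cL\Big)\Big(y+\frac{\theta L\ell}c\Big).$$

Letting $\sigma'\to\sigma$ gives (5). ∎

*Remark.* If $s$ treats projects of equal cost alike, the demands can be taken to be initial segments. Ramsey's theorem is then unnecessary, and $O(L^3)$ projects suffice.

### 4.2 Balanced Rule Guarantees

**Proposition 2.** Let $R$ be a $\theta$-balanced rule.

(a) For fixed $\theta$, we have $K^R_{SW}\ge(1-o(1))\Phi_\theta$ as $L\to\infty$, uniformly in $c\le L$.

(b) If $1\le\theta\le L$, then $K^R_{SW}\ge\Phi_\theta/28$.

Let $B$ be a winner and $B^*$ a feasible bundle of maximum welfare. Write

$$u_i=|A(i)\cap B|,\qquad W=SW(B)=\sum_iu_i,\qquad\delta(u)=\frac{f(u+c)-f(u)}c.$$

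We derive the proposition from the next lemma, and then prove the lemma.

**Lemma 1.** There is a partition $B^*\setminus B=O\cup O'$ such that, with $a_i=|A(i)\cap O|$,

$$\sum_ia_i\delta(u_i)\le\sum_if(u_i)\qquad\text{and}\qquad SW(O')\le\Big(4\sqrt{\tfrac L{\theta c}}+2+\tfrac2\theta\Big)W.$$

*Proof of Proposition 2.* By the lemma and (2),

$$SW(B^*)\le\sum_ia_i+\Big(\frac8{\sqrt c\,\Phi_\theta}+3+\frac2\theta\Big)W. \tag{7}$$

By (1), $\delta(u)\ge\frac\theta c\ln\big(1+\frac c{u+1+\theta}\big)$. Taking $y=u+1+\theta$ in the definition of $\Phi_\theta$ gives

$$\delta(u)+\frac uL\ge\Phi_\theta-\frac{1+\theta}L. \tag{8}$$

(a) Since $a_i\le L$ and $f(u)\le u$, the lemma gives

$$\sum_ia_i\Big(\delta(u_i)+\frac{u_i-f(u_i)}L\Big)\le\sum_if(u_i)+\sum_i\big(u_i-f(u_i)\big)=W.$$

By (1), $f(u)\le1+\theta H(u)$. So for each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$ and $\theta$, with $f(u)\le\varepsilon u+C$. By (8), the factor multiplying $a_i$ above is at least $(1-\varepsilon)\Phi_\theta-(C+1+\theta)/L$. Together with (3), this yields $\sum_ia_i\le(1+o(1))W/\Phi_\theta$.

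For $c\ge L^{1/4}$, the claim now follows from (7), since $\Phi_\theta\to0$. For smaller $c$, apply it with the cap $\lceil L^{1/4}\rceil$. By (2), this changes $\Phi_\theta$ by a factor $1-o(1)$.

(b) For $u\le L$ we have $\delta(u)\ge w_{u+c}\ge\theta/(3L)$, so $(1+\theta)/L\le8\delta(u)$. Then (8) gives $\Phi_\theta\le9\delta(u)+u/L$, and the lemma gives $\Phi_\theta\sum_ia_i\le10W$. Since $\Phi_\theta\le2$, inequality (7) yields $SW(B^*)\le28W/\Phi_\theta$. ∎

*Proof of Lemma 1.* Suppose that $G\subseteq B$, that $Y\cap B=\emptyset$, and that $(B\setminus G)\cup Y$ is feasible. The optimality of $B$ and the concavity of $f$ give

$$\sum_i\big[f(u_i+|A(i)\cap Y|)-f(u_i)\big]\le\sum_i\big[f(u_i)-f(u_i-|A(i)\cap G|)\big]\le\sum_{i:u_i>0}\frac{|A(i)\cap G|}{u_i}f(u_i). \tag{9}$$

Lay out the projects of $B$ along $[0,L]$ as consecutive intervals whose lengths are their costs. Divide the unspent part into intervals of length at most $c$. Merge adjacent intervals as long as some merge gives length at most $c$. Call the resulting intervals *blocks* $I_1,\dots,I_h$, and let $G_j$ be the set of projects of $B$ in $I_j$. Any two adjacent blocks have total length above $c$, so $h-1\le2L/c$.

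Lay out the projects of $B^*\setminus B$ consecutively along $[0,L]$ as well. Let $O_j$ be the set of those contained in $I_j$, let $O=\bigcup_jO_j$, and let $O'$ be the rest.

We may apply (9) with $G=G_j$ and $Y=O_j$. As $|O_j|\le c$, concavity bounds its left side from below by $\sum_i|A(i)\cap O_j|\,\delta(u_i)$. Summing over $j$ gives the first inequality.

Each project of $O'$ contains a boundary between blocks in its interior. Hence $|O'|\le2L/c$, and each block overlaps at most two projects of $O'$ in positive length. For each $p\in O'$, apply (9) with $Y=\{p\}$ and with $G$ the union of the $G_j$ whose blocks overlap $p$. Writing $a_i'=|A(i)\cap O'|$ and summing over $p$, we get

$$\sum_ia_i'w_{u_i+1}\le2W.$$

Let $\tau=\sqrt{\theta L/c}$. By (1), the voters with $u_i\le\tau$ contribute at most $2W(\tau+1+\theta)/\theta$ to $SW(O')$. There are at most $W/\tau$ other voters, and each contributes at most $2L/c$. Adding the two bounds gives the second inequality. ∎

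**Proposition 3.** Let $R$ be a $\theta$-balanced rule.

(a) For fixed $\theta$, we have $K^R_{RP}\ge\frac1{1+\theta}-O\big((c/L)^{1/6}\big)$.

(b) If $c<L$ and $\rho=\min\{L-c,L/2\}$, then $K^R_{RP}\ge\big(1+6(1+\theta)\ln(2L/\rho)\big)^{-1}$. In particular, $K^R_{RP}\ge1/(18\theta)$ when $c\le L/2$ and $\theta\ge1$.

The proof is in Appendix A.

### 4.3 The Optimal Trade-off

*Proof of Theorem 1.* (a) Fix $\theta'>\theta$, and apply Proposition 1 with $\theta'$ and $y=\lceil y_{\theta'}\rceil$. As $c/L\to0$, we have $y\le\sqrt{\theta'L}+1=o(L)$ and $y\ge\theta'L/(y+c)\to\infty$. The right side of (4) thus tends to $1/(1+\theta')<\beta$. So once $c/L$ is small enough, every satisfaction rule with $K^R_{RP}\ge\beta$ satisfies (5). By (2) and (3),

$$K^*\le\Big(1+\frac cL\Big)\Big(\Phi_{\theta'}+\frac1L\Big)\le(1+o(1))\frac{\theta'}\theta\,\Phi_\theta.$$

Now let $\theta'\to\theta$.

If $\beta<1-1/e$, then $\theta>1/(e-1)$. Take a $\theta'$-balanced rule with $1/(e-1)\le\theta'<\theta$. By Proposition 3(a), its representation guarantee exceeds $\beta$ once $c/L$ is small enough. By Proposition 2(a) and (2), its utilitarian guarantee is at least $(1-o(1))(\theta'/\theta)\Phi_\theta$. Again let $\theta'\to\theta$.

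(b) If $1/\beta>L/48$, then $\Phi_{1/\beta}\ge\inf_{y>0}\{\frac yL+\frac{L/48}{y+L}\}\ge\frac1{48}$, and the upper bound is trivial. Otherwise, apply Proposition 1 with $\theta=3/\beta\in[3,L/16]$ and $y=\lceil y_\theta\rceil\le L/2$. The right side of (4) is at most $2/\theta<\beta$, so (5) holds. Also $y_\theta=\theta L/(y_\theta+c)\ge1$, so $\Phi_\theta\ge1/L$. Therefore

$$K^*\le2(\Phi_\theta+1/L)\le4\Phi_\theta\le12\Phi_{1/\beta}.$$

For the matching lower bound, take a balanced rule with parameter $1/(18\beta)\in[1,L]$, and use Propositions 2(b) and 3(b) together with (2). ∎

### 4.4 Rules Outside the Class

The impossibility depends on maximizing over all feasible bundles. The following elementary observations show that dividing the budget, or selecting greedily, avoids it. The last one adapts the analysis of sequential PAV in [9].

**Proposition 4.** Let $L\ge16$ be even and let $c\le L/2$.

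(a) The union of an AV winner and a CC winner, each for budget $L/2$, has both guarantees at least $1/3$.

(b) Run PAV with budget $L/2$ on the projects of cost at most $\lfloor\sqrt L\rfloor$, and CC with budget $L/2$ on the others. This rule has $K_{SW}=\Omega(1/\sqrt L)$ and $K_{RP}=\Omega(1)$.

(c) Repeatedly add, among the projects that fit, one with the largest increase in PAV score per unit of cost. This rule has $K_{SW}\ge1/(3\sqrt L+3)$ and $K_{RP}\ge1/(1+2H(L))$.

The results of this section have three consequences.

- The two losses of PAV found in [6] begin at different caps. Its utilitarian guarantee drops below the multi-winner order once $c\gg\sqrt L$. Its representation guarantee tends to zero only when $c/L\to1$.
- For $c=o(L)$, no satisfaction rule that matches the representation guarantee of PAV improves its utilitarian guarantee by more than a factor $1+o(1)$, however it uses the costs.
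- A greedy rule can have better guarantees than every exact maximizer. For $c=L/2$, a satisfaction rule with the representation guarantee of Proposition 4(c) has utilitarian guarantee $O(\log^2L/L)$, while the greedy rule has $\Omega(1/\sqrt L)$.

## 5 Conclusions and Future Work

Among satisfaction rules with a constant representation guarantee, the $O(\log L/L)$ bound that Fairstein et al. proved for PAV is unavoidable, even when costs are capped at any fixed fraction of the budget. Within this class, restoring the multi-winner order $1/\sqrt L$ requires a cap of $O(\sqrt L)$ times the minimum cost. Reserving part of the budget for cheap projects restores it with a cap of $L/2$.

We have not determined the leading constant of $K^*$ for $\beta\ge1-1/e$, or when $c$ is a fixed fraction of $L$. It would also be interesting to know whether the impossibility survives when satisfaction may depend on the number of supporters of each project.

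## Appendix A: Remaining Proofs for Section 4

We use the following fact twice.

**Splitting fact.** Every feasible bundle is a union of three bundles, each of cost at most $\max\{c,L/2\}$. To see this, order its projects and take the longest prefix of cost at most $L/2$, the next project, and the remainder.

### A.1 Proof of Proposition 3

Let $B$ be a winner and $B^*$ a feasible bundle of maximum representation. Let $V_B$ and $V^*$ be the sets of voters they represent, and let $u_i=|A(i)\cap B|$.

(a) Put $t=(c/L)^{1/6}$. Starting from $B$, change the bundle in continuous time, using independent exponential clocks of rate $1$.

1. For time $t$, each project of $B\setminus B^*$ is deleted when its clock rings, and each project of $B^*\setminus B$ is inserted when its clock rings.
2. For a further time $t^2$, with fresh clocks, every project present is deleted when its clock rings.

Call the result $B'$. Projects belong to $B'$ independently, and

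$$\mathbb E\,cost(B')=e^{-t^2}\big(e^{-t}cost(B)+(1-e^{-t})\,cost(B^*)\big)\le e^{-t^2}L.$$

The variance is at most $c\cdot\mathbb E\,cost(B')\le cL$. By Chebyshev's inequality, $B'$ is infeasible with probability $O(c/(Lt^4))=O(t^2)$.

For each $i\in V^*$, fix $p_i\in A(i)\cap B^*$. Let $Z_i$ count the projects currently present that $i$ approves and that lie in $B\cup\{p_i\}$. For $i\notin V^*$, count only those in $B$. Initially $Z_i=u_i$. When $Z_i=z$, the expected rate of change of $f(Z_i)$ is bounded from below as follows, by Definition 2 and (1). We read $zw_z$ as $0$ for $z=0$.

- In phase 1, if $i\in V^*$ and $p_i$ is absent, the rate is at least $w_{z+1}-zw_z\ge-\theta$.
- In phase 1, if $i\in V^*$ and $p_i$ is present, then $p_i$ cannot be deleted. The rate is at least $-(z-1)w_z\ge-\theta$.
- In all other cases, the rate is at least $-zw_z\ge-(1+\theta)$.

We use these bounds for the voters in $V_B$. For $i\in V^*\setminus V_B$, the final value of $Z_i$ is $1$ with probability $(1-e^{-t})e^{-t^2}=t-O(t^2)$, and is $0$ otherwise.

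Let $\Delta=\sum_i(f(Z_i)-f(u_i))$ at the end of the process. Since $|V_B|\le|V^*|$,

$$\begin{aligned}
\mathbb E\Delta&\ge t\big(|V^*\setminus V_B|-\theta|V^*\cap V_B|-(1+\theta)|V_B\setminus V^*|\big)-O(t^2)|V^*|\\
&=t\big(|V^*|-(1+\theta)|V_B|\big)-O(t^2)|V^*|.
\end{aligned}$$

If $B'$ is feasible, then $\Delta\le SC(B')-SC(B)\le0$. In every case $\Delta\le|V^*|$. Hence $\mathbb E\Delta\le O(t^2)|V^*|$, and so $(1+\theta)|V_B|\ge(1-O(t))|V^*|$.

(b) By the splitting fact, some $Y\subseteq B^*$ of cost at most $L-\rho$ represents at least a third of $V^*\setminus V_B$.

Delete each project of $B$ at rate $1$ for time $t=\ln(2L/\rho)$, and call the result $B'$. Its expected cost is at most $\rho/2$, so $cost(B')\le\rho$ with probability at least $1/2$. The loss $SC(B)-SC(B')$ is nonnegative. By the last rate bound above, its expectation is at most $(1+\theta)t|V_B|$. So some outcome $B'$ has cost at most $\rho$ and loss at most $2(1+\theta)t|V_B|$.

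The bundle $B'\cup Y$ is feasible, and its score is at least $SC(B')+|V^*\setminus V_B|/3$. The optimality of $B$ gives $|V^*\setminus V_B|\le6(1+\theta)t|V_B|$, as required. The last claim follows from $1+6(1+\theta)\ln4\le18\theta$ for $\theta\ge1$. ∎

### A.2 Proof of Theorem 2

(a) PAV is $1$-balanced, so Propositions 2(a) and 3(a) give the two lower bounds. The bound $K^{PAV}_{RP}\le\frac12+\frac1{4L-2}$ holds already for unit costs [9]. For the upper bound on $K_{SW}^{PAV}$, apply Theorem 1(a) with a fixed $\beta<1/2$. Then let $\beta\to1/2$, using (2).

(b) Let $q=\lceil1/\gamma\rceil$. For the upper bound, take a ballot of weight $1$ that approves $L$ unit-cost projects. Add $q$ projects of cost $L/q$, each with a singleton ballot of weight $H(L)+1$. PAV funds these $q$ projects, so its welfare ratio is at most $q(H(L)+1)/L$.

For the lower bound, use the notation and the blocks of Lemma 1. There are at most $2/\gamma+1$ blocks, each of length at most $c$, and $(q-1)\gamma<1$. So for large $L$, at least $q$ blocks have length at least $\eta L$, where $\eta\in(0,1)$ depends only on $\gamma$.

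Let $D=\ln^2L$. Split $B^*\setminus B$ into the set $C$ of projects of cost at most $D$ and the set $C'$ of the others. Since $|C'|\le L/D$,

$$SW(C')\le\frac LD\,SC(C')\le\frac LD\,SC(B)\le\frac LD\,W.$$

Let $a_i=|A(i)\cap C|$. Pad $C$ to exactly $L$ elements with placeholders that have no cost and no approvals. Choose a uniformly random subset $Y$ of size $r=\lfloor\eta L/D\rfloor$. It fits in place of any of the $q$ long blocks. We have $|A(i)\cap Y|\le r$ and $\mathbb E|A(i)\cap Y|=a_ir/L$. Applying (9) to each of these blocks, taking expectations and using concavity, we get

$$\frac qL\sum_ia_i\big(H(u_i+r)-H(u_i)\big)\le\sum_iH(u_i).$$

Add the inequality $\frac1L\sum_ia_i(u_i-H(u_i))\le\sum_i(u_i-H(u_i))$. This gives

$$W\ge\frac{SW(C)}L\Big(qH(r)+\min_{u\ge0}\{u-(q+1)H(u)\}\Big)=\frac{SW(C)}L\,(q-o(1))\ln L.$$

Hence $SW(B^*)\le W+SW(C)+SW(C')\le(1+o(1))\frac{L}{q\ln L}W$.

(c) Proposition 2(b) gives $K^{PAV}_{SW}=\Omega(\Phi_1)$. For the upper bound we may assume $L\ge18$. If $c\le L/2$, then $K^{PAV}_{RP}\ge1/18$, and Theorem 1(b) with (2) gives $K^{PAV}_{SW}=O(\Phi_1)$. If $c>L/2$, use monotonicity in $c$ and the inequality $\Phi_1(L,\lfloor L/2\rfloor)\le3\Phi_1(L,c)$, which is immediate from the definition.

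The lower bound on $K^{PAV}_{RP}$ for $c<L$ is Proposition 3(b), since $\rho\ge(L-c+1)/2$. For $c=L$ it is the bound of [6]: for a winner $B$ and any feasible $B^*$, we have $H(L)\,RP(B)\ge SC(B)\ge SC(B^*)\ge RP(B^*)$.

For the upper bound, take a ballot of weight $1$ that approves $L$ unit-cost projects. Add one project of cost $c$, with a singleton ballot of weight just below $H(L)-H(L-c)$. PAV funds only the unit-cost projects, so

$$1/K^{PAV}_{RP}\ge\max\{1,H(L)-H(L-c)\}\ge\max\Big\{1,\ln\frac{L}{L-c+1}\Big\}.\qquad∎$$

### A.3 Proof of Proposition 4

(a) Both objectives are monotone and subadditive. By the splitting fact, halving the budget retains at least a third of each optimum.

(b) Split an optimal bundle into three parts of cost at most $L/2$, and split each part into its cheap and its expensive projects. For either objective, one of the two pools can therefore attain a sixth of the optimum with budget $L/2$.

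In the cheap pool, PAV has guarantees $\Omega(1/\sqrt L)$ and $\Omega(1)$ by Theorem 2(c). In the expensive pool, CC is optimal for representation. At most $\sqrt L$ projects fit there, so every bundle has welfare at most $\sqrt L$ times its representation. Thus CC also attains a $1/\sqrt L$ fraction of that pool's optimal welfare.

(c) If the rule never spends more than $L/2$, it funds every project. Otherwise, let $B$ be its bundle when the cost first exceeds $L/2$, and let $u_i=|A(i)\cap B|$. Later additions only increase both objectives.

At each step that built $B$, every remaining project fitted. Marginal scores only decrease, so each project outside $B$ has marginal score per unit of cost at most $SC(B)/cost(B)\le2SC(B)/L$. For any feasible $B^*$, with $a_i=|A(i)\cap(B^*\setminus B)|$, it follows that

$$\sum_i\frac{a_i}{u_i+1}\le2SC(B).$$

Considering the voters with $u_i=0$ gives $RP(B^*)\le RP(B)+2SC(B)\le(1+2H(L))RP(B)$.

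For welfare, distinguishing $u_i\le\sqrt L$ from $u_i>\sqrt L$ gives $a_i\le(\sqrt L+1)\frac{a_i}{u_i+1}+\sqrt L\,u_i$. Summing over the voters and using $SC(B)\le SW(B)$, we obtain $SW(B^*)\le(3\sqrt L+3)SW(B)$. ∎
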